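# Density deconvolution under unknown Fourier-oscillating noise with real zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study density deconvolution from a single sample when the error distribution is unknown and follows no parametric model. The error is bounded and centred. Its characteristic function has only real zeros, whose counting function is linear up to a bounded term. This covers every symmetric density that is concave on its support, and all finite convolutions of such densities. The target density has smoothness $\beta$, and its characteristic function is bounded below in modulus by a multiple of $(1+|t|)^{-\gamma}$. For errors of order $\alpha$, and under moment and derivative conditions, we construct an estimator that does not use $\alpha$, $\beta$ or $\gamma$ and has mean integrated squared error of order $n^{-\min(\beta,2)/(\alpha+\gamma)}$, up to logarithms. This exponent is minimax when $\alpha\ge1$ and $\gamma>1$. If the characteristic function of the target has exact order $|t|^{-\beta-1/2}$ with $\beta<2$, a second estimator, which uses $\alpha$ and $\beta$, attains the known-error rate $n^{-2\beta/(2\beta+2\alpha+1)}$ with no logarithmic loss. We extend the first estimator to errors-in-variables regression.

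**Keywords:** blind deconvolution; density estimation; errors-in-variables regression; minimax rates; unknown error distribution; zeros of characteristic functions.

**AMS subject classification:** 62G07, 62G08, 62G20.

## 1 Introduction

Estimating a density from data with additive measurement errors usually requires the error distribution to be known, or to be estimable from further data. Zeros of the characteristic function of the error are regarded as a second obstacle, since they prevent division in the Fourier domain. Delaigle and Meister (2011) removed this second obstacle for periodic zeros and targets with a finite left endpoint. The first remained: in their data example the error distribution was unknown, and they had to substitute a sum of two or four uniform variables for it.

We show that the zeros can replace knowledge of the error. We work with an infinite-dimensional class of bounded errors whose zeros are all real, and with targets whose characteristic function stays away from zero in a quantitative sense. The zeros seen in the data then belong to the error and determine it. Section 2 gives the assumptions and two density estimators, and Section 3 treats regression. Section 4 gives convergence rates and lower bounds. For ordinary smooth targets of smoothness $\beta<2$, we recover the rate for a known error. For $\beta>2$ and errors of order $\alpha\ge1$, we prove that this is impossible, and we find the minimax exponent. Proofs are in Section 5.

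## 2 Density deconvolution

We observe only an i.i.d. sample
$$W_j=X_j+\delta_j,\qquad j=1,\dots,n,$$
where the $X_j$ and $\delta_j$ are all independent. We wish to estimate the density $f_X$ of $X_j$. Write $u^{\rm ft}(t)=\int e^{itx}u(x)\,dx$ and $\psi=f_X^{\rm ft}$, let $\varphi$ be the characteristic function of $\delta$, and put $\widehat f_W^{\rm ft}(t)=n^{-1}\sum_je^{itW_j}$. We identify distributions with their characteristic functions.

### 2.1 Earlier work

If $\varphi$ is known and $|\varphi(t)|\asymp(1+|t|)^{-\alpha}$, the optimal rate of the mean integrated squared error (MISE) for targets of smoothness $\beta$ is $n^{-2\beta/(2\beta+2\alpha+1)}$ (Fan, 1993). Periodic zeros of $\varphi$ can slow this rate (Hall and Meister, 2007). Delaigle and Meister (2011) restore it, on compact intervals, when $f_X$ has a finite left endpoint. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) work with tail conditions instead. In all these papers $\varphi$ is known.

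An unknown $\varphi$ is usually learnt from a sample of errors (Neumann, 1997) or from replicates (Li and Vuong, 1998; Capitao-Miniconi et al., 2024). With a single sample, Butucea and Matias (2005) and Meister (2006) treat supersmooth errors known up to scale, and obtain logarithmic rates. We borrow from them the use of a lower bound on $|\psi|$. Delaigle and Hall (2016) allow a nonparametric symmetric error and recover $f_X$ from the phase of $\psi$, which excludes symmetric targets. Gassiat et al. (2022) obtain logarithmic rates for multivariate signals with dependent components, when the noise has independent components.

The idea of reading a blur from spectral zeros is old in image processing. Gennery (1973) and Cannon (1976) use it for parametric blurs, and Lane and Bates (1987) separate convolution factors through their zero sets. We know of no earlier convergence rates for a nonparametric error distribution identified from its real zeros.

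### 2.2 Errors that are determined by their real zeros

Fix an integer $\nu\ge1$ and a constant $D\ge1$, and put $r=2\nu$. Let $\mathcal G$ be the class of error distributions such that:

* $E\delta=0$ and $|\delta|\le D$;
* all zeros of the entire function $\varphi$ are real;
* the number $N(t)$ of zeros in $(0,t]$, counted with multiplicity, satisfies, for some $\vartheta\in[0,D]$,
$$|N(t)-\vartheta t|\le\nu\quad\text{for all }t\ge0.\tag{2.1}$$

The second condition is known as the Lee–Yang property (Newman, 1975). Condition (2.1) relaxes the periodicity assumed by Delaigle and Meister (2011). The slope $\vartheta$, the positions of the zeros and their multiplicities are all unknown. If $t_1\le t_2\le\cdots$ are the positive zeros, Hadamard's factorization theorem gives
$$\varphi(z)=\prod_k(1-z^2/t_k^2).\tag{2.2}$$

We measure the size of $\varphi$ between its zeros by the envelope $\varphi^*(t)=|\varphi(t+i)|$. For $\alpha\ge0$, the errors of order $\alpha$ form the class
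$$\mathcal G_\alpha=\{\varphi\in\mathcal G:\ \varphi^*(t)\ge D^{-1}(1+|t|)^{-\alpha}\text{ for all }t\}.$$
All of these conditions follow from a simple shape constraint.

**Proposition 2.1.** *Let $\delta$ have a symmetric density that is concave on its support $[-\theta,\theta]$. Then $\varphi$ has only real zeros, $|N(t)-\theta t/\pi|\le2$, and $\varphi^*(t)\ge(1-e^{-\theta})/\{2\theta(1+t^2)\}$.*

The statement about the zeros is due to Pólya (1918).

**Example 1.** The proposition applies to uniform, triangular, trapezoidal and Epanechnikov errors, and to normal errors truncated symmetrically within one standard deviation. Counting functions add and envelopes multiply under convolution. Hence a sum of at most $p$ independent errors as in the proposition lies in $\mathcal G_{2p}$, for $\nu\ge2p$ and $D$ large. A sum of $p$ centred uniform errors of any widths lies in $\mathcal G_p$, for $\nu\geq p$ and $D$ large.

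**Example 2.** For $\alpha>0$, let $\varphi_\alpha$ correspond to the density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$. Then $\varphi_\alpha(z)$ is a multiple of $z^{1/2-\alpha}J_{\alpha-1/2}(z)$. Its zeros are real and simple, $t_k-\pi k$ converges, and $\varphi_\alpha^*(t)\asymp(1+|t|)^{-\alpha}$ (Watson, 1944, Chapters 7 and 15). Thus $\varphi_\alpha\in\mathcal G_\alpha$ for $\nu$ and $D$ large.

Let $\mathcal F$ be the class of target densities such that
$$\int f_X^2\le D,\qquad EX^{4r}\le D,\qquad|\psi^{(j)}(t)|\le D|\psi(t)|\quad(t\in\mathbb R,\ 1\le j\le r).\tag{2.3}$$
The last condition implies that $\psi$ has no real zero. The real zeros of $\psi\varphi$, with their orders, are then those of $\varphi$. So (2.2) identifies $\varphi$, and hence $\psi$.

For $\beta>0$ and $\gamma\ge\beta+1/2$, let $\mathcal F_{\beta,\gamma}$ contain the members of $\mathcal F$ with
$$\int_{|t|>\omega}|\psi(t)|^2dt\le D\omega^{-2\beta}\quad(\omega\ge1),\qquad|\psi(t)|\ge D^{-1}(1+|t|)^{-\gamma}\quad(t\in\mathbb R).\tag{2.4}$$
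We also use the class of ordinary smooth targets
$$\mathcal F^*_\beta=\{\psi\in\mathcal F:\ D^{-1}\le(1+|t|)^{\beta+1/2}|\psi(t)|\le D\text{ for all }t\},$$
which is contained in $\mathcal F_{\beta,\beta+1/2}$ after enlarging $D$. For $D$ large it contains any given gamma density of shape $\beta+1/2$, and $\mathcal F^*_{3/2}$ contains the Laplace density. No condition is placed on the support or the symmetry of $f_X$.

### 2.3 The proposed estimators

We fit a product $\psi\varphi$ to the empirical characteristic function. Since $\psi$ cannot vanish, the fit has to assign the zeros to $\varphi$. All minimizations below are up to an error of $1/n$, over a countable dense set of products, so that the estimators are measurable.

For the first estimator, let $(\widehat\psi,\widehat\varphi)$ minimize
$$\max_{0\le j\le r}\ \sup_{|t|\le2n}\big|(\psi\varphi-\widehat f_W^{\rm ft})^{(j)}(t)\big|$$
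over $\mathcal F\times\mathcal G$. We cut off the fit according to where its envelope approaches the noise level:
$$\widehat T=n\wedge\inf\{t\ge0:\ |\widehat\psi(t)|\,\widehat\varphi^*(t)\le n^{-1/2}(\log n)^{3/2}\},$$
$$\widehat f_X(x)=\frac1{2\pi}\int_{|t|\le\widehat T/2}e^{-itx}\widehat\psi(t)\,dt.\tag{2.5}$$
This estimator uses only $\nu$ and $D$.

The second estimator also uses $\alpha$, $\beta$ and a bandwidth $h\in(0,1]$. Let $(\widetilde\psi,\widetilde\varphi)$ minimize
$$\sum_{j=0}^{r+1}\int_{|t|\le1/h}\big|(\psi\varphi-\widehat f_W^{\rm ft})^{(j)}(t)\big|^2dt\tag{2.6}$$
over $\mathcal F^*_\beta\times\mathcal G_\alpha$, and let $\widetilde f_X$ be the density with characteristic function $\widetilde\psi$.

**Remark 1.** Our model does not contain that of Delaigle and Meister (2011). They allow $\psi$ to vanish, and their known error may have a zero-free component, such as a Laplace variable. When such a component is unknown it can be absorbed into $X$, so it has to be excluded here.

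**Remark 2.** The two minimization problems are not convex. Our aim is to determine what is statistically possible, and we do not study computation or finite sample performance.

## 3 Errors-in-variables regression

Suppose that we observe i.i.d. pairs $(W_j,Y_j)$, where $Y_j=g(X_j)+\varepsilon_j$ and $E(\varepsilon_j\mid X_j,\delta_j)=0$. Put $m=gf_X$. Then $\widehat\xi(t)=n^{-1}\sum_jY_je^{itW_j}$ is unbiased for $\xi=m^{\rm ft}\varphi$. To divide $\widehat\xi$ by $\widehat\varphi$ despite the zeros, we cut the frequency axis into cells.

Put $\ell=1/(4D)$ and $c_0=\ell/(24r+12)$. A member of $\mathcal G$ has no zero in $[-1/D,1/D]$. By (2.1), it has at most $r$ zeros in any interval of length less than $1/D$. Given one or two members of $\mathcal G$, we can therefore put $x_0=0$ and, for $k\ge1$, let $x_k$ be the smallest point of $[k\ell,(k+\frac12)\ell]$ at distance at least $3c_0$ from all their zeros. On the cell $I_k=[x_k,x_{k+1}]$ we write
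$$\varphi=P_ke_k,\tag{3.1}$$
where $P_k$ is the monic polynomial whose roots are the zeros of $\varphi$ in $I_k$. Its degree is at most $r$, and $P_k=1$ if there are no such zeros.

Apply this construction to $\widehat\varphi$ alone. For $t\in I_k\cap[0,\widehat T/2]$, estimate $m^{\rm ft}(t)$ by the divided difference of $\widehat\xi/\widehat e_k$ whose nodes are $t$ and the roots of $\widehat P_k$. Use zero for $t>\widehat T/2$ and complex conjugation for $t<0$. Let $\widehat m$ be the inverse Fourier transform of this function, projected onto the $L_2$ ball of radius $D^{1/2}$. For a fixed truncation parameter $\rho>0$, our Nadaraya–Watson type estimator is
$$\widehat g=\widehat m/\max\{\widehat f_X,\rho\}.\tag{3.2}$$

## 4 Asymptotic properties

### 4.1 Upper bounds for the density estimators

Let
$$a_n=\{(\log n)^3/n\}^{\min(\beta,2)/(\alpha+\gamma)},$$
multiplied by $\log n$ when $\beta=2$. The first theorem holds for the same estimator on all our classes.

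**Theorem 4.1** (Adaptive estimation)**.** *For all $\alpha\ge0$, $\beta>0$ and $\gamma\ge\beta+1/2$, the estimator (2.5) satisfies*
$$\sup_{\mathcal F_{\beta,\gamma}\times\mathcal G_\alpha}E\|\widehat f_X-f_X\|_2^2=O(a_n).$$

For ordinary smooth targets with $\beta<2$, the logarithms can be removed.

**Theorem 4.2** (Known-error rate)**.** *Let $\alpha\ge0$, $0<\beta<2$ and $h\asymp n^{-1/(2\beta+2\alpha+1)}$. The estimator defined by (2.6) satisfies*
$$\sup_{\mathcal F^*_\beta\times\mathcal G_\alpha}E\|\widetilde f_X-f_X\|_2^2=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$
*If $\varphi\in\mathcal G_\alpha$ is known and held fixed in (2.6), this rate holds for every $\beta>0$.*

### 4.2 Lower bounds

The infima below are over all estimators, and $D$ is assumed large enough in terms of $\alpha$, $\beta$, $\gamma$ and $\nu$.

**Theorem 4.3.** *(a) Let $\alpha>0$ and $\beta>1/2$, and suppose that $\varphi=\varphi_\alpha$ is known. Then*
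$$\liminf_{n\to\infty}\ n^{2\beta/(2\beta+2\alpha+1)}\inf_{\widehat f}\sup_{\mathcal F^*_\beta}E\|\widehat f-f_X\|_2^2>0.$$

*(b) Let $\alpha\ge1$, $\gamma>1$ and $0<\beta\le\gamma-1/2$, and let $\nu$ be large enough in terms of $\alpha$. For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ n^{\epsilon+\min(\beta,2)/(\alpha+\gamma)}\inf_{\widehat f}\sup_{\mathcal F_{\beta,\gamma}\times\mathcal G_\alpha}E\|\widehat f-f_X\|_2^2>0.$$
*If $\beta\ge2$ and $\gamma=\beta+1/2$, then $\mathcal F_{\beta,\gamma}$ may be replaced by $\mathcal F^*_\beta$.*

Under the conditions of (b), the exponent in Theorem 4.1 is therefore optimal. On $\mathcal F^*_\beta$, with $\alpha\geq1$ and $\beta>1/2$, the minimax exponent is
$$\frac{2\min(\beta,2)}{2\beta+2\alpha+1}.$$
It equals the known-error exponent exactly when $\beta\le2$.

**Remark 3.** *(Concave errors).* Suppose that the error density is known only to be symmetric, concave on its support, and supported in a given bounded interval. Take $\nu\ge2$, $D$ large and $1/2<\beta<2$. By Proposition 2.1 and Theorems 4.2 and 4.3(a), the minimax MISE on $\mathcal F^*_\beta$ has exact order $n^{-2\beta/(2\beta+5)}$. This is also the rate for a known Epanechnikov error.

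**Remark 4.** *(The threshold $\beta=2$).* Zeros beyond $T\approx n^{1/(2\alpha+2\gamma)}$ cannot be located individually. At low frequencies their contribution to (2.2) resembles a normal factor $e^{-ct^2}$, and (2.1) determines $c$ only to within order $T^{-2}$. The effect is that of a second order kernel with bandwidth $1/T$. For $\beta>2$, further smoothness of an ordinary smooth target hides more zeros and makes the problem harder.

### 4.3 Consistency of the regression estimator

**Theorem 4.4.** *Let $(\psi,\varphi)\in\mathcal F_{\beta,\gamma}\times\mathcal G_\alpha$, $\|g\|_\infty\le D$ and $E\{Y^4(1+W^{4r})\}\le D$. Assume that*
$$\int_{|t|>\omega}|(m^{\rm ft})^{(j)}(t)|^2dt\le D(1+\omega)^{-2\beta}\qquad(\omega\ge0,\ 0\le j\le r+1).$$
*Then, uniformly under these conditions, $E\int_{\{f_X\ge\rho\}}|\widehat g-g|^2=O(a_n)$.*

## 5 Proofs

Put $\kappa=\alpha+\gamma$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters, and $n$ is large. For the cells of Section 3, define
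$$U_k=\{z\in\mathbb C:\operatorname{dist}(z,I_k)\le2c_0\},\qquad\|u\|_{(k)}=\max_{0\le j\le r}\sup_{I_k}|u^{(j)}|.$$
Note that $\|uv\|_{(k)}\lesssim\|u\|_{(k)}\|v\|_{(k)}$ and $|P_k(x_k)|\asymp1$.

**Lemma 5.1.** *Let $\varphi\in\mathcal G$ and $\psi\in\mathcal F$.*

*(a) For $\operatorname{Im}z>0$, $|\varphi'(z)/\varphi(z)+i\pi\vartheta|\le\pi\nu/\operatorname{Im}z$.*

*(b) The functions $\varphi^*$ and $|\psi|$ vary by bounded factors on intervals of bounded length. Moreover, $|e_k|\asymp\varphi^*(x_k)$ on $U_k$, $\|e_k^{\pm1}\|_{(k)}\lesssim\varphi^*(x_k)^{\pm1}$ and $\|\psi^{\pm1}\|_{(k)}\lesssim|\psi(x_k)|^{\pm1}$.*

*(c) Every $u\in C^r(I_k)$ can be written uniquely as $u=R+P_kv$, where $R$ is a polynomial of degree less than $\deg P_k$ and $v$ is continuous. Here $v(t)$ is the divided difference of $u$ at $t$ and the roots of $P_k$, and $\sup_{U_k}|R|+\sup_{I_k}|v|\lesssim\|u\|_{(k)}$.*

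*Proof.* By (2.2),
$$\varphi'(z)/\varphi(z)=\int_0^\infty\{(z-s)^{-1}+(z+s)^{-1}\}\,dN(s).$$
With $\vartheta\,ds$ in place of $dN(s)$, the integral equals $-i\pi\vartheta$. Integration by parts and (2.1) bound the difference by $\nu\int_{\mathbb R}|z-s|^{-2}ds$. This gives (a).

The first claim of (b) follows from (a) and (2.3). For $z=t+iy\in U_k$,
$$\frac{|\varphi(z)|^2}{\varphi^*(t)^2}=\prod_\tau\frac{(t-\tau)^2+y^2}{(t-\tau)^2+1},$$
where $\tau$ runs over all zeros. Those outside $I_k$ are at distance at least $c_0$ from $t$, and there are boundedly many per unit interval, so their product is of order one. Those in $I_k$ give a factor of order $|P_k(z)|^2$. Hence $|e_k|\asymp\varphi^*(x_k)$ on $U_k$. The derivative bounds follow from Cauchy's estimates and (2.3).

Part (c) is Newton's interpolation formula. The bounds hold because a divided difference of order $j$ is at most $\sup|u^{(j)}|/j!$ in modulus. The decomposition is unique because $R/P_k$ is unbounded on $I_k$ unless $R=0$. ■

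**Lemma 5.2.** *Let $(V_j,W_j)$ be i.i.d. with $EV^4+E(VW)^2\lesssim1$. Put $Z(t)=n^{-1}\sum_jV_je^{itW_j}-EVe^{itW}$ and $\epsilon_n=(\log n/n)^{1/2}$. Then $\sup_{|t|\le2n}|Z(t)|\lesssim\epsilon_n$ with probability $1-O(1/n)$.*

*Proof.* Let $Z^\circ$ be computed from an independent copy of the sample. For a constant $C$ and each $t$, $P(|Z^\circ(t)|\le Cn^{-1/2})\ge1/2$. Therefore
$$P(\sup|Z|>x+Cn^{-1/2})\le2P(\sup|Z-Z^\circ|>x).$$
Attaching independent random signs to the $n$ terms of $Z-Z^\circ$ does not change its law. By Chebyshev's inequality, the averages of $V_j^2+|V_jW_j|$ in both samples are bounded by a constant with probability $1-O(1/n)$. Given such samples, the signed sum has a bounded Lipschitz constant in $t$. Hoeffding's inequality and a union bound over a grid of mesh $1/n$ finish the proof. ■

**Proof of Theorem 4.1:** Build the cells for the pair $\varphi,\widehat\varphi$, and put
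$$\Delta=\widehat\psi\widehat\varphi-\psi\varphi,\qquad\sigma=|\psi|\varphi^*,\qquad\widehat\sigma=|\widehat\psi|\widehat\varphi^*.$$
Apply Lemma 5.2 with $V=W^j$, $j\le r$. By the definition of the estimator, with probability $1-O(1/n)$ we have $\|\Delta\|_{(k)}\lesssim\epsilon_n$ for all cells in $[0,2n]$. The loss never exceeds $4D$, so we may work on this event. Let $K$ satisfy $x_{K-1}<\widehat T\le x_K$, and put $T=x_K$.

*Step 1: matching the zeros.* Fix $k<K$ and put $\eta_k=\epsilon_n/\widehat\sigma(x_k)$. The definition of $\widehat T$ gives $\eta_k\le1/\log n$. On $I_k$,
$$\widehat P_k-wP_k=v,\qquad\text{where }\ w=\frac{\psi e_k}{\widehat\psi\,\widehat e_k},\quad v=\frac{\Delta}{\widehat\psi\,\widehat e_k},\quad\|v\|_{(k)}\lesssim\eta_k.$$
Evaluating at $x_k$ gives $|w(x_k)|\asymp1$. By Lemma 5.1(b), $\sigma(x_k)\asymp\widehat\sigma(x_k)$ and $\|w^{\pm1}\|_{(k)}\lesssim1$.

If $\deg\widehat P_k<\deg P_k$, then $\widehat P_k$ is the remainder of $v$ on division by $P_k$. Lemma 5.1(c) would give $|\widehat P_k(x_k)|\lesssim\eta_k$, which is false. Dividing $v/w$ by $\widehat P_k$ excludes the opposite inequality in the same way. So the degrees agree, and Lemma 5.1(c), applied to $v=(\widehat P_k-P_k)+P_k(1-w)$, gives
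$$\sup_{U_k}|\widehat P_k-P_k|+\sup_{I_k}|w-1|\lesssim\eta_k.\tag{5.1}$$

Define
$$T_n=(\epsilon_n\log n)^{-1/\kappa},\qquad b(t)=\min\big[1,\{(1+|t|)/T_n\}^{\min(\kappa,2)}\big].$$
We have $\widehat\sigma(x_k)\asymp\sigma(x_k)\gtrsim(1+k)^{-\kappa}$ for $k<K$, and $T_n\le n$. Hence
$$\widehat T\gtrsim T_n,\qquad\eta_k\lesssim b(k)/\log n\quad(k<K).\tag{5.2}$$

*Step 2: the zeros beyond $T$.* Let $H(z)=\prod_{t_j>T}(1-z^2/t_j^2)$, and define $\widehat H$ likewise. Step 1 gives $N(T)=\widehat N(T)$, so $|\vartheta-\widehat\vartheta|\le2\nu/T$ by (2.1). It follows that $|N(s)-\widehat N(s)|\le4\nu s/T$ for $s\ge T$. Integrating by parts, for $|z|\le3T/4$,
$$\log\frac{H(z)}{\widehat H(z)}=-\int_T^\infty\{N(s)-\widehat N(s)\}\frac{2z^2}{s(s^2-z^2)}\,ds=O(|z|^2/T^2).\tag{5.3}$$

*Step 3: the zeros below $T$.* For $l<K$ put $q_l=\log(P_l/\widehat P_l)$. The polynomial $P_l-\widehat P_l$ has smaller degree than $\widehat P_l$. So (5.1) gives
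$$|q_l(z)|\lesssim\eta_l/(1+|z-x_l|)$$
whenever $z$ is at distance at least $c_0$ from the roots of $\widehat P_l$. Let $x_k\le2T/3$ and $z\in U_k$. By (2.2),
$$\frac{e_k(z)}{\widehat e_k(z)}=\frac{H(z)}{\widehat H(z)}\exp\sum_{l<K}\big\{q_l(z)1_{\{l\ne k\}}+q_l(-z)-2q_l(0)\big\}.$$

For $l<8(k+1)$, the $l$th term is $O[\eta_l\{(1+|k-l|)^{-1}+(1+l)^{-1}\}]$. By (5.2) and $K\lesssim n$, these terms sum to $O(b(k))$.

For $l\ge8(k+1)$ we have $|z|\le x_l/4$. Cauchy's estimates on the disc of radius $x_l/2$ about the origin bound the $l$th term by $O\{\eta_l(k+1)^2/l^3\}$. Since $b(l)\le b(k)(1+l)^2/(1+k)^2$, these terms also sum to $O(b(k))$. Together with (5.3), this gives
$$e_k/\widehat e_k=\exp\{O(b(k))\}\quad\text{on }U_k.$$

*Step 4: the risk.* We have $\widehat\psi/\psi=e_k/(w\widehat e_k)$ and $\widehat\varphi-\varphi=\widehat e_k\{\widehat P_k-P_k+P_k(1-e_k/\widehat e_k)\}$. Thus, for $0\le t\le2\widehat T/3$ and $|z-t|\le2c_0$,
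$$|\widehat\psi(t)-\psi(t)|\lesssim b(t)|\psi(t)|,\qquad|\widehat\varphi(z)-\varphi(z)|\lesssim b(t)\widehat\varphi^*(t).\tag{5.4}$$
Also $b(t)\asymp1$ for $|t|>\widehat T/2$. Parseval's identity and (2.4) now give
$$\|\widehat f_X-f_X\|_2^2\lesssim\int b^2|\psi|^2\lesssim T_n^{-2\beta}+\sum_{1\le2^j\le T_n}2^{-2\beta j}(2^j/T_n)^{2\min(\kappa,2)}.\tag{5.5}$$
Since $\kappa>\beta$, the right side is $O(a_n)$. ■

**Proof of Theorem 4.2:** Here $\gamma=\beta+1/2$. Near the frequency $1/h$ the zeros can no longer be matched one by one, so we study the poles of $Q=\widetilde\varphi/\varphi$ instead. Put
$$\Delta=\widetilde\psi\widetilde\varphi-\psi\varphi,\qquad d^2=\sum_{j\le r+1}\int_{|t|\le1/h}|\Delta^{(j)}|^2.$$
At the true pair, (2.6) has expectation $O\{(nh)^{-1}\}$, and so $Ed^2\lesssim(nh)^{-1}$. It therefore suffices to prove that any two pairs in $\mathcal F^*_\beta\times\mathcal G_\alpha$ satisfy
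$$\|\widetilde\psi-\psi\|_2^2\lesssim h^{-2\alpha}d^2+h^{2\beta}.\tag{5.6}$$
This claim is symmetric in the two pairs, so we may assume that $\widetilde\vartheta\le\vartheta$.

Build the cells for $\varphi,\widetilde\varphi$, and let $T=x_K$ be the last endpoint not exceeding $1/h$. Put
$$d_k=\|\Delta\|_{(k)},\qquad B_k=(1+k)^\kappa d_k,\qquad B=1+T^{\kappa-1/2}d.$$
Sobolev's inequality on each cell gives $\sum_{k<K}d_k^2\lesssim d^2$.

*Step 1: the poles.* By Lemma 5.1, $\Delta/(\widetilde\psi e_k)=R_k+P_kv_k$, with $\sup_{U_k}|R_k|+\sup_{I_k}|v_k|\lesssim B_k$. Hence
$$Q-R_k/P_k=\psi/\widetilde\psi+v_k\quad\text{on }I_k.\tag{5.7}$$
The right side is bounded, so the left side is holomorphic on $U_k$. At $x_k$, (5.7) gives $|Q(x_k)|\lesssim1+B_k$. By Lemma 5.1(b), the same bound holds for $|Q(t+ic_0)|$ when $t\in I_k$.

*Step 2: a bound on the circle $|z|=T$.* In the upper half-plane, put $L(z)=\log Q(z)+i\pi(\widetilde\vartheta-\vartheta)z$. Then $\log|Q|\le\operatorname{Re}L$, and Lemma 5.1(a) gives $|L'(z)|\le2\pi\nu/\operatorname{Im}z$. Integrating vertically and then horizontally,
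$$|L(t+iy)-L(iT)|\le2\pi\nu\{1+\log(T/y)\}\qquad(|t|\le T,\ 0<y\le T).\tag{5.8}$$

The average $A(y)=T^{-1}\int_0^TL(t+iy)\,dt$ has derivative $i\{L(T+iy)-L(iy)\}/T$. Integrating this over $[c_0,T]$ and using (5.8) gives $A(c_0)=L(iT)+O(1)$. Step 1 and the inequalities of Jensen and Cauchy–Schwarz give $\operatorname{Re}A(c_0)\le\log B+O(1)$. By (5.8) and symmetry,
$$|Q(z)|\lesssim B\,(T/|\operatorname{Im}z|)^{2\pi\nu}\qquad(|z|=T).$$

Define
$$\Omega(z)=(1-z^2/T^2)^{7\nu},\qquad G(z)=\Omega(z)\{Q(z)-1\}/z^2.$$
The function $G$ is even, meromorphic and regular at zero. On the circle, $|\Omega(z)|=(2|\operatorname{Im}z|/T)^{7\nu}$, and therefore $|G|\lesssim B/T^2$ there.

*Step 3: Cauchy's formula.* Put $G_k(z)=\Omega(z)z^{-2}R_k(z)/P_k(z)$, which is zero if $P_k=1$. Sums over $k$ now run over those $k<K$ for which $P_k\ne1$; all such $k$ are positive. Let $\Gamma_k\subset U_k$ be the curve at distance $c_0$ from the convex hull of the roots of $P_k$. On $\Gamma_k$ and on $\partial U_k$ we have $|G_k|\lesssim B_k/k^2$. By Step 1, the principal parts of $G$ in $I_k$ sum to
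$$\Pi_k(z)=\frac1{2\pi i}\oint_{\Gamma_k}\frac{G_k(\zeta)}{z-\zeta}\,d\zeta\qquad(z\text{ outside }\Gamma_k).$$
Cauchy's formula on the circle and Step 2 give
$$G(z)=\sum_k\{\Pi_k(z)+\Pi_k(-z)\}+O(B/T^2)\qquad(|z|\le3T/4).$$

Let $t\in I_j$ with $x_j\le T/2$, and put $s=j+1/2$. For $\zeta\in\Gamma_k$, we replace $1/(t+\zeta)$ by $1/\{\ell(s+k)\}$. When $k\ne j$, we also replace $1/(t-\zeta)$ by $1/\{\ell(s-k)\}$. Each replacement has error $O\{(1+|j-k|)^{-2}\}$. When $k=j$, the function $\Pi_j-G_j$ is holomorphic on $U_j$, and it is $O(B_j/j^2)$ there by the maximum principle.

Let $\mu_k=k^{2-\gamma}(2\pi i\ell)^{-1}\oint_{\Gamma_k}G_k$, so that $|\mu_k|\lesssim k^\alpha d_k$. By (5.7),
$$\psi/\widetilde\psi-1=t^2(G-G_j)/\Omega-v_j\quad\text{on }I_j.$$
Since $\Omega\asymp1$ and $|\widetilde\psi|\lesssim s^{-\gamma}$ on $I_j$, we obtain
$$\sup_{I_j}|\psi-\widetilde\psi|\lesssim\Big|\sum_k\mu_k\Big(\frac sk\Big)^{2-\gamma}\frac{2k}{s^2-k^2}\Big|+\sum_k\frac{(s/k)^{2-\gamma}\,k^\alpha d_k}{(1+|j-k|)^2}+s^\alpha d_j+\frac{Bs^{2-\gamma}}{T^2}.\tag{5.9}$$

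*Step 4: summation.* The kernel in the first sum equals
$$\frac1{s-k}+\frac1kF\Big(\frac sk\Big),\qquad F(y)=\frac{2y^{2-\gamma}/(y+1)-1}{y-1}.$$
The kernel $1/(j+\frac12-k)$ is bounded on square-summable sequences, by Hilbert's inequality. The function $F$ is continuous at $1$. It is $O(y^{-\max(\gamma-2,0)})$ for $y\le1$ and $O(y^{-\min(\gamma,1)})$ for $y\ge1$. Because $1/2<\gamma<5/2$, there is a $c>0$ such that
$$k^{-1}|F(s/k)|\lesssim(sk)^{-1/2}\min(s/k,k/s)^c.$$
This kernel is bounded by Schur's test with weights $k^{-1/2}$.

The kernel in the second sum of (5.9) obeys the same bound when $s/k\notin[1/2,2]$. Otherwise it is dominated by a summable convolution kernel. Squaring (5.9) and summing over $j$ thus gives
$$\int_0^{T/2}|\psi-\widetilde\psi|^2\lesssim T^{2\alpha}d^2+B^2T^{1-2\gamma}\lesssim T^{2\alpha}d^2+T^{-2\beta}.$$
The integral over $t>T/2$ is $O(T^{-2\beta})$, which proves (5.6).

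If $\widetilde\varphi=\varphi$, then $\Delta/e_k=P_k(\widetilde\psi-\psi)$. Lemma 5.1(c) gives $\sup_{I_k}|\widetilde\psi-\psi|\lesssim(1+k)^\alpha d_k$, and (5.6) follows for every $\beta>0$. ■

**Proof of Theorem 4.3:** Let $T$ be large and $q=4r+2$. Let $S$ be the characteristic function of the density proportional to $(1+x^2)^{-q/2}$. It is positive and equals $e^{-|t|}$ times a polynomial in $|t|$. It belongs to $C^{q-2}$, and its derivatives up to order $q$ are finite measures. Define
$$\psi_0(t)=c_T\big[(1+t^2)^{-\gamma/2}+S(t)+T^{-\beta}\{\operatorname{sech}(t-T/2)+\operatorname{sech}(t+T/2)\}\big],$$
with $c_T$ chosen so that $\psi_0(0)=1$. The term in $T^{-\beta}$ is omitted in part (a), where $\gamma=\beta+1/2$, and also when $\beta\ge2$.

That term has inverse transform $T^{-\beta}\cos(Tx/2)\operatorname{sech}(\pi x/2)$. So $\psi_0$ corresponds to a density $f_0\gtrsim(1+|x|)^{-q}$. It satisfies (2.3) and (2.4) with constants free of $T$, and $\psi_0\asymp(1+|t|)^{-\gamma}$ when the term is omitted.

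We use the fact that $\sup_x(1+|x|)^q|u(x)|$ is bounded by a multiple of the sum of the total masses of $|u^{\rm ft}|$ and $|(u^{\rm ft})^{(q)}|$. Let $k$ range over the indices of the zeros $t_k$ of $\varphi_\alpha$ in $[T,2T]$. There are $\asymp T$ of these, and they are more than $2$ apart. Put $s_k=|t|-t_k$. Fix a smooth $\chi\ge0$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$.

*Part (a).* Take $T=n^{1/(2\kappa)}$ and $\psi_u=\psi_0\{1+c\sum_ku_k\chi(s_k)\}$, where $u_k\in\{0,1\}$ and $c>0$ is small. The inverse transform satisfies $|f_u-f_0|\lesssim T^{1-\gamma}(1+|x|)^{-q}$, so $f_u$ is a density in $\mathcal F^*_\beta$.

Changing one $u_k$ changes $f_u$ by a function of squared norm $\asymp c^2T^{-2\gamma}$, and these functions are orthogonal. It changes the density of $W$, which is $\gtrsim(1+|x|)^{-q}$, by $O\{cT^{-\kappa}(1+|x|)^{-q}\}$. The resulting $\chi^2$ divergence is $O(c^2/n)$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives a lower bound of order $T^{1-2\gamma}=T^{-2\beta}$.

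*Part (b), Step 1: a family of models.* Take $T=n^{(1+\epsilon)/(2\kappa)}$ and $\eta=(\log T)^{-2}$. For $u_k\in[0,\eta]$, put $z_k=u_k/(1+u_k)$ and
$$\Phi_u(t)=\psi_0(t)\varphi_\alpha(t)\Big\{1+\sum_ku_k\chi(s_k)\frac{s_k-1}{s_k}\Big\},$$
$$\varphi_u(t)=\varphi_\alpha(t)\prod_k\frac{1-t^2/(t_k+z_k)^2}{1-t^2/t_k^2},\qquad\psi_u=\Phi_u/\varphi_u.$$
The function $\Phi_u$ will be the characteristic function of $W$. It is affine in $u$, whereas its zeros $t_k+z_k$ are not polynomial in $u$.

We first show that $\varphi_u\in\mathcal G_\alpha$. For $t\geq0$, the $k$th factor of the product is
$$(1-z_k/s_k)\{1+z_k/(t+t_k)\}(1+z_k/t_k)^{-2}.\tag{5.10}$$
Since $\eta\log T\to0$, partial fractions give
$$\frac{\varphi_u(t)}{\varphi_\alpha(t)}=A_0+\sum_kA_k\frac{2t_k}{t^2-t_k^2},\qquad A_0=1+O(\eta),\quad A_k=O(\eta).$$

Let $f_\delta$ be the density in Example 2. The function $2t_k\varphi_\alpha(t)/(t^2-t_k^2)$ is the Fourier transform of
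$$y_k(x)=-2\int_{-\infty}^x\sin\{t_k(x-v)\}f_\delta(v)\,dv.$$
This function is supported in $[-1,1]$, because $\varphi_\alpha(\pm t_k)=0$, and it is even. As $\alpha\ge1$, $f_\delta$ is nondecreasing on $(-1,0]$, so the second mean value theorem gives $|y_k|\le4f_\delta/t_k$. Thus $\varphi_u$ corresponds to a symmetric density of the form $f_\delta\{1+O(\eta)\}$.

The zeros of $\varphi_u$ are real, and its counting function differs from that of $\varphi_\alpha$ by at most one. Continuing (5.10) to $t+i$ gives $\varphi_u^*=\varphi_\alpha^*\{1+O(\eta\log T)\}$. So $\varphi_u\in\mathcal G_\alpha$.

Next, the ratio $\{s_k+u_k\chi(s_k)(s_k-1)\}/(s_k-z_k)$ equals $1+u_k$ for $|s_k|\le1/2$. Elsewhere its difference from one, and each of its derivatives, is $O(\eta/|s_k|)$. With (5.10), this shows that $\psi_u=\psi_0e^{\lambda_u}$, where $\lambda_u$ is real, even and smooth, $\lambda_u(0)=0$, and
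$$\max_{j\le q}\|\lambda_u^{(j)}\|_\infty\lesssim\eta\log T\to0.$$
Because $\gamma>1$, it follows that $|f_u-f_0|\le o(1)(1+|x|)^{-q}$. Hence $f_u$ is a density in the required class, and the density $p_u$ of $W$ satisfies $p_u\gtrsim(1+|x|)^{-q}$.

*Step 2: two priors that cannot be distinguished.* We match moments, as in Lepski et al. (1999). Fix an integer $M$ such that $Tn^{-\epsilon M/2}\to0$. Let $\pi_1$ and $\pi_2$ give mass $2^{1-M}\binom Mj$ to the point $\eta j/M$, for even and for odd $j\in\{0,\dots,M\}$ respectively. Their moments agree up to order $M-1$. The $M$th derivative of $u/(1+u)$ does not vanish at zero, so the means $\zeta_i=\int u(1+u)^{-1}d\pi_i$ satisfy
$$|\zeta_1-\zeta_2|\asymp\eta^M.$$
Under hypothesis $i$, draw the $u_k$ independently from $\pi_i$.

We have $p_u=p_0+\sum_ku_kh_k$, where $\int h_k=0$ and $|h_k|\lesssim T^{-\kappa}(1+|x|)^{-q}$. Fix all coordinates but the $k$th, and let $p$ be the density with $u_k=0$. Then $v=\int h_k^2/p\lesssim n^{-1-\epsilon}$. Consider the laws of the sample obtained by mixing over $u_k\sim\pi_1$ and over $u_k\sim\pi_2$. By the Cauchy–Schwarz inequality, their squared $L_1$ distance is at most
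$$\iint(1+uu'v)^n\,d(\pi_1-\pi_2)(u)\,d(\pi_1-\pi_2)(u')\le\sum_{j\ge M}\binom njv^j\lesssim n^{-\epsilon M}.$$
Changing the priors one coordinate at a time, the total variation distance between the two hypotheses is $O(Tn^{-\epsilon M/2})$, which tends to zero.

*Step 3: separation.* For $1\le t\le2T/3$, Taylor's formula gives
$$\lambda_u(t)=-\sum_kz_kw_k(t)+O(t^2/T^3),\qquad w_k(t)=\frac{2t^2}{t_k(t_k^2-t^2)}\asymp\frac{t^2}{T^3}.$$
Put $w=\sum_kw_k\asymp t^2/T^2$. Under hypothesis $i$, $E\{\lambda_u(t)+\zeta_iw(t)\}^2\lesssim w(t)^2/T$.

Let $J=[1,2]$ if $\beta\ge2$, and $J=[T/2,T/2+1]$ otherwise. On $J$ we have $\psi_0w\asymp T^{-\min(\beta,2)}$. The two functions $\psi_0e^{-\zeta_iw}$ are therefore at distance $\asymp\eta^MT^{-\min(\beta,2)}$ in $L_2(J)$. Under hypothesis $i$, the distance from $\psi_u$ to the $i$th of them is $O_P(T^{-\min(\beta,2)-1/2})$, which is of smaller order.

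An estimator with maximal risk $o(\eta^{2M}T^{-2\min(\beta,2)})$ along a subsequence would thus give a consistent test between the hypotheses, contradicting Step 2. Since $\min(\beta,2)<\kappa$, we have $\eta^{2M}T^{-2\min(\beta,2)}\gtrsim n^{-\epsilon-\min(\beta,2)/\kappa}$. This proves (b). ■

**Proof of Theorem 4.4:** Work on the event used for Theorem 4.1, intersected with the events of Lemma 5.2 for $V=YW^j$, $j\le r$. Its complement has probability $O(1/n)$, and $\|\widehat m-m\|_2$ is bounded. The projection in the definition of $\widehat m$ does not increase the loss. On each cell built for $\widehat\varphi$ that meets $[0,\widehat T/2]$,
$$\widehat\xi/\widehat e_k=\widehat P_km^{\rm ft}+(\widehat\xi-\xi)/\widehat e_k+m^{\rm ft}(\varphi-\widehat\varphi)/\widehat e_k.$$

The divided difference of the first term is $m^{\rm ft}(t)$. By Lemma 5.1, (5.2), (5.4) and Cauchy's estimates, the other two contribute at most a multiple of
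$$\epsilon_n/\widehat\varphi^*(x_k)+b(x_k)\|m^{\rm ft}\|_{(k)}\lesssim b(x_k)\{|\psi(x_k)|+\|m^{\rm ft}\|_{(k)}\}.$$
Sobolev's inequality on each cell and the calculation in (5.5) give $E\|\widehat m-m\|_2^2=O(a_n)$. On $\{f_X\ge\rho\}$ we have $|\widehat g-g|\le\rho^{-1}(|\widehat m-m|+D|\widehat f_X-f_X|)$, and Theorem 4.1 completes the proof. ■

**Proof of Proposition 2.1:** Suppose first that the density satisfies $f_\delta(\theta)=0$, and that $p=-f_\delta'$ is continuously differentiable on $[0,\theta]$ with $p'>0$. Then
$$\varphi(z)=\frac2z\int_0^\theta p(x)\sin(zx)\,dx.$$
Pólya (1918) proved that, for $p$ positive and strictly increasing on $(0,\theta)$, this integral has only real zeros. Its positive zeros are simple, there is one in each interval $(k\pi/\theta,(k+1)\pi/\theta)$ with $k\ge1$, and there are no others. This gives the first two claims.

Put $A(z)=\int_0^\theta p(x)e^{izx}dx$ and $B(z)=e^{iz\theta}A(-z)$. Then
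$$iz\varphi(z)=A(z)-e^{-iz\theta}B(z),\qquad-izB(z)=\int_{[0,\theta]}\{1-e^{iz(\theta-x)}\}\,dp(x),$$
where $dp$ includes an atom $p(0)$ at zero. In the closed upper half-plane, the real part of the last integral is positive for $z\ne0$. By the Riemann–Lebesgue lemma, it is bounded away from zero for large $|z|$. Also, $B(0)=f_\delta(0)>0$ and $zA(z)$ is bounded there.

Hence $A/B$ is bounded and holomorphic in the upper half-plane, with modulus one on $\mathbb R$. The Phragmén–Lindelöf principle gives $|A|\le|B|$. At $z=t+i$ we obtain $|z\varphi(z)|\ge(e^\theta-1)|B(z)|$, and
$$|zB(z)|\ge\int\{1-e^{-(\theta-x)}\}\,dp(x)\ge e^{-\theta}\int(\theta-x)\,dp(x)=e^{-\theta}f_\delta(0)\ge\frac{e^{-\theta}}{2\theta}.$$
This proves the bound on $\varphi^*$.

Every symmetric concave density on $[-\theta,\theta]$ is an $L_1$ limit of densities of the kind just treated. Their characteristic functions converge locally uniformly in $\mathbb C$, so the bound on $\varphi^*$ passes to the limit. The claims about the zeros do so by Hurwitz's theorem. ■
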